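\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Limits of Ordinal Algorithms in Fair Division with a Conflict Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider complete allocations of $m$ goods to $n$ agents with additive valuations, where each bundle must be independent in a conflict graph of maximum degree $\Delta$. Two kinds of instances are known to admit EF1 allocations that can be found from the agents' rankings alone: those with $m\le 2n$ and $\Delta\le n/2$, and those where the agents agree on tiers of size $n$ and $\Delta\le n/3$. We prove that for such \emph{ordinal} algorithms, neither the bound on $m$ nor the size of the tiers can be relaxed much. First, for every $n\ge 72$ we construct rankings with tiers of size $2n$, and a conflict graph with $\Delta=71$, for which no allocation is EF1 under all consistent valuations. Thus no number of agents depending only on $\Delta$ guarantees an SD-EF1 allocation. With a larger constant degree, depending on $\varepsilon$, already $(3+\varepsilon)n$ items prevent ordinal algorithms from guaranteeing more than $2/3$-EF1. Second, we give an ordinal algorithm that is $1/k$-EF1 when $m\le (k+1)n$ and $\Delta\le n/2$. For every fixed $k\ge2$ and large $n$, we show that no ordinal algorithm has a better guarantee once $m\ge kn+o(n)$, even if $\Delta\le n^{1-\gamma_k}$ for a constant $\gamma_k>0$. In particular, when $\Delta/n$ is any constant in $(0,1/2]$, the best ordinal guarantee drops from $1$ to $1/2$ between $m=2n$ and $m=2n+O(\log^4 n)$. These lower bounds do not exclude EF1 algorithms that use the numerical values.
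\end{abstract}

\section{Introduction}

Envy-freeness up to one item (EF1) \cite{Budish,Lipton} is a standard fairness criterion for indivisible goods. For additive valuations it can be achieved with little information. The Round Robin algorithm needs only the ranking of each agent over the items, and its output is EF1 whatever values lie behind these rankings. We call an algorithm \emph{ordinal} if the rankings are all that it knows about the valuations. An allocation that is EF1 for all valuations consistent with the rankings is called SD-EF1 \cite{AFSV}.

We ask how much of this survives when the items are the vertices of a \emph{conflict graph}, and adjacent items must go to different agents. Let $n$, $m$ and $\Delta$ denote the number of agents, the number of items and the maximum degree. Markakis and Samaris \cite{MS} used matchings to obtain complete EF1 allocations in two settings.
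\begin{itemize}
\item Suppose that the valuations have \emph{tiers of size $n$}: the agents agree on the set of the best $n$ items, on the set of the next $n$, and so on. Then one matching per tier gives EF1 when $m\le n\lfloor n/\Delta\rfloor+n-\Delta$. For arbitrary $m$ and $\Delta\le n/2$, a variant gives $(1-\frac{2}{\lfloor n/\Delta\rfloor+1})$-EF1.
\item For general additive valuations, one round of Round Robin followed by one matching gives EF1 when $m\le 2n$ and $\Delta\le n/2$.
\end{itemize}
These three algorithms are ordinal. A fourth algorithm in \cite{MS}, which also compares pairs of items, handles $m\le 2n$ and $\Delta\le 2n/3$.

In the first setting, the restriction on $m$ disappears for sparse graphs. Haviv \cite{Haviv} showed, using Haxell's bound on the strong chromatic number \cite{Haxell}, that agents with a common ranking have an SD-EF1 allocation whenever $n\ge 3\Delta-1$. His allocation gives the items of each tier to distinct agents, so it serves equally well for tiers of size $n$. One might expect the same in the second setting, at least when $\Delta$ is much smaller than $n$. To our knowledge, all previous counterexamples to SD-EF1 with a conflict graph have $n\le 2\Delta$. We show that this expectation is false, even for constant $\Delta$.

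\subsection{Our contribution}

We prove lower bounds for ordinal algorithms that allocate all items. The bounds hold regardless of running time.

Section~\ref{sec:tiers} deals with tiers of size $2n$. This is the natural common extension of the two settings above, since each tier on its own can be divided by Round Robin and a matching. For every $n\ge72$ we construct such an instance with $\Delta=71$ and no SD-EF1 allocation (Theorem~\ref{thm:cliques}). Hence the condition $n\ge3\Delta-1$ cannot be replaced by any condition $n\ge f(\Delta)$ once the tiers have size $2n$. We then show that two tiers suffice, at the price of a larger constant. For large $n$, with at most $(3+\varepsilon)n$ items and $\Delta=O(\varepsilon^{-2}\log^2(1/\varepsilon))$, no ordinal algorithm guarantees more than $2/3$-EF1 (Theorem~\ref{thm:two}). This bound extends to randomized algorithms that may learn the exact valuations of a small constant fraction of the agents (Corollary~\ref{cor:random}).

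Both constructions use the following idea. Put a set $C$ of fewer than $n$ items at the top of a tier for everybody, and follow it with a short private list for each agent. The owners of $C$ must receive further items. If the lists are random, these further items meet most lists, however they are chosen. An agent who gets nothing from $C$, and whose list is met, must then receive an item of her own list. So many agents are confined to a constant number of items, and a sparse graph can create a conflict.

Section~\ref{sec:general} deals with general additive valuations, for which we determine the best ordinal guarantee in a wide range. If $\Delta\le n/2$ and $m\le(k+1)n$, then one round of Round Robin followed by simple exchanges gives $1/k$-EF1 (Theorem~\ref{thm:upper}). This algorithm ignores the rankings after the first round. Nevertheless, for fixed $k\ge2$, large $n$ and $n^{1-1/(2k(k+4))}\le\Delta\le n/2$, its guarantee is the best possible as soon as
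\[
m\ \ge\ kn+c_k\Big(\frac{n\ln n}{\Delta}\Big)^{2k}=kn+o(n),
\]
where $c_k$ depends only on $k$ (Theorem~\ref{thm:lower}). Take $k=2$ and let $\Delta/n\le1/2$ be a positive constant. It follows that, for ordinal algorithms, both the bound $m\le 2n$ and the tier size $n$ in \cite{MS} are optimal up to an additive $O(\log^4n)$.

\subsection{Further related work}

Conflict graphs were brought to fair division by Chiarelli et al.\ \cite{Chiarelli}, and Hummel and Hetland \cite{HH} began the study of EF1 in this model. Complete bipartite graphs give instances with $\Delta<n$ and no complete EF1 allocation \cite{HH,IMY}. The strongest versions, due to Barman and Viswanathan \cite{BV} and to Markakis and Samaris \cite{MS}, exclude every ratio above $\sqrt2/2$. They apply to all algorithms, but require $\Delta>2n/3$. Maximal allocations, which need not be complete, are studied in \cite{Equbal,IMY}.

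The work closest to ours is that of Haviv \cite{Haviv}, who characterizes the number of agents needed for SD-EF1 under a common ranking. He also observes that two agents with different rankings may have no SD-EF1 allocation when the conflict graph is a matching. This follows from examples of Barman et al.\ \cite{BELS} and Cookson et al.\ \cite{CES}. Those examples have $n=2$ and $\Delta=1$, whereas in ours $n/\Delta$ is arbitrarily large.

Fairness with respect to all consistent valuations was studied by Aziz et al.\ \cite{AGMW}. For other limits of ordinal algorithms, in the absence of constraints, see \cite{FKV,HS}.

\section{Preliminaries}\label{sec:prelim}

An \emph{ordinal instance} $(N,M,\succ,G)$ consists of a set $N=[n]$ of agents, a set $M$ of $m$ items, a strict ranking $\succ_i$ of $M$ for each agent $i$, and a conflict graph $G$ on $M$. Throughout, an \emph{allocation} $A=(A_1,\dots,A_n)$ is complete and feasible, that is, it partitions $M$ into $n$ possibly empty independent sets of $G$. An item is \emph{feasible with} a bundle if it has no neighbor in that bundle.

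Valuations are additive and nonnegative. A valuation $v_i$ is \emph{consistent} with $\succ_i$ if $g\succ_i h$ implies $v_i(g)\ge v_i(h)$. A \emph{prefix} of agent $i$ is the set of her $\ell$ best items, for some $\ell$. The rankings have \emph{tiers of size $\tau$} if, for each multiple $\ell\le m$ of $\tau$, all agents have the same prefix of size $\ell$. We write a ranking as $S_1\succ S_2\succ\cdots$ for disjoint sets $S_1,S_2,\dots$, with the order inside each set fixed arbitrarily.

\begin{definition}
Let $\alpha\in(0,1]$. An allocation $A$ is $\alpha$-EF1 if for all agents $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge\alpha\, v_i(A_j\setminus\{g\})$. It is $\alpha$-SD-EF1 if it is $\alpha$-EF1 for every profile of consistent valuations. We omit $\alpha$ when $\alpha=1$.
\end{definition}

An ordinal algorithm receives only $(N,M,\succ,G)$. It \emph{guarantees} $\alpha$-EF1 if its output is always $\alpha$-EF1 under the true valuations. This means that its output must be $\alpha$-SD-EF1.

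\begin{definition}
Given $\alpha$ and an allocation $A$, agent $i$ \emph{fails at} her prefix $P$ if
\[
|A_i\cap P|<\alpha\,(|A_j\cap P|-1)\quad\text{for some agent } j .
\]
\end{definition}

The following observation is standard.

\begin{proposition}\label{prop:prefix}
If agent $i$ fails at $P$, and she values the items of $P$ at $1$ and all others at $0$, then $A$ is not $\alpha$-EF1. In particular, no agent fails at any prefix in an $\alpha$-SD-EF1 allocation.
\end{proposition}

\begin{proof}
This valuation is consistent with $\succ_i$. It satisfies $v_i(A_i)=|A_i\cap P|$, and $v_i(A_j\setminus\{g\})\ge|A_j\cap P|-1$ for every $g\in A_j$.
\end{proof}

The violation is a strict inequality, so it survives a small perturbation of the values. Our lower bounds therefore also hold if the values must be positive and strictly decreasing along each ranking.

\subsection{Tools from the probabilistic method}

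We use the Chernoff bound in the following form: if $Z$ is a sum of independent indicator variables and $\mathbb E[Z]\le\mu$, then $\Pr[Z\ge2\mu]\le e^{-\mu/3}$.

We also need short lists such that every large set meets almost all of them. Such a family is known as a disperser, and its probabilistic construction is classical (see, e.g., \cite{Sipser}). The version below is proved in Appendix~\ref{app:lists}.

\begin{proposition}\label{prop:lists}
Let $1\le t\le n$ be integers, let $D$ be a set of size $d\ge2t$, and let $s=\lceil\frac dt\ln\frac{8dn}{t^2}\rceil$. There are sets $P_1,\dots,P_n\subseteq D$ such that
\begin{itemize}
\item[(i)] each $P_i$ has at most $s$ elements, and each element belongs to $P_i$ for at most $sn/t$ indices $i$;
\item[(ii)] each $E\subseteq D$ with $|E|\ge2t$ is disjoint from $P_i$ for fewer than $t$ indices $i$.
\end{itemize}
\end{proposition}

\section{Valuations with Larger Tiers}\label{sec:tiers}

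All instances in this section have tiers of size $2n$.

\subsection{Impossibility via disjoint cliques}

We begin with the simplest construction, which has an explicit degree.

\begin{theorem}\label{thm:cliques}
For every $n\ge72$, there is an ordinal instance with $m=144n$ items and tiers of size $2n$ that has no SD-EF1 allocation. Its conflict graph is a disjoint union of copies of $K_{72}$, so $\Delta=71$.
\end{theorem}

\begin{proof}
Let $C$ and $D$ be disjoint sets of sizes $c=\lfloor n/2\rfloor$ and $d=2n-c$. We first find sets $P_1,\dots,P_n\subseteq D$, each of size at most $18$, such that
\begin{equation}\label{eq:meet}
\text{every $E\subseteq D$ of size $c$ is disjoint from $P_i$ for fewer than $n/4$ agents $i$.}
\end{equation}
Let each $P_i$ consist of $18$ uniform samples from $D$, with all samples independent. A sample misses a fixed $E$ of size $c$ with probability $1-\frac cd\le\frac{2n+2}{3n+1}<0.673$. There are at most $2^{d+n}\le\sqrt2\cdot32^{n/2}$ ways to choose $E$ and a set of at least $n/4$ agents. So \eqref{eq:meet} is violated with probability at most
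\[
\sqrt2\cdot32^{n/2}\cdot0.673^{18n/4}=\sqrt2\,\big(32\cdot0.673^9\big)^{n/2}<\sqrt2\cdot0.91^{n/2}<1 .
\]
Fix sets that satisfy \eqref{eq:meet}.

The items are $M=(C\cup D)\times[72]$. Two distinct items conflict if they have the same first coordinate. For $S\subseteq C\cup D$, write $S^b=S\times\{b\}$. The $b$-th tier is $C^b\cup D^b$, and within it agent $i$ has the ranking
\[
C^b\ \succ\ P_i^b\ \succ\ (D\setminus P_i)^b .
\]

Suppose that $A$ is SD-EF1. The first $b$ tiers form a common prefix of size $2bn$. By Proposition~\ref{prop:prefix}, the numbers of items that two bundles have in this prefix differ by at most one, so they all equal $2b$. Therefore every agent has exactly two items from each tier.

Fix a tier $b$, and let $W$ be the union of the earlier tiers. Since $c<n$, some agent has no item of $C^b$. If a bundle had two items of $C^b$, she would fail at $W\cup C^b$. Thus the items of $C^b$ have $c$ distinct owners. Each of these owners has one item of $D^b$, and these items form a set $E^b$ with $|E|=c$.

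At least $n/2$ agents have no item of $C^b$. By \eqref{eq:meet}, more than $n/4$ of them satisfy $P_i\cap E\ne\emptyset$. For such an agent $i$, some bundle has $2b$ items in her prefix $W\cup C^b\cup P_i^b$. She must then have at least $2b-1$ items in this prefix, so she owns an item of $P_i^b$.

Summing over the $72$ tiers, we obtain
\[
\sum_{i\in N}\big|A_i\cap(P_i\times[72])\big|>72\cdot\frac n4=18n .
\]
Hence some agent $i$ owns at least $19$ items of $P_i\times[72]$. As $|P_i|\le18$, two of them have the same first coordinate, which contradicts feasibility.
\end{proof}

Every component of this conflict graph has at most $n$ vertices. For such graphs, an EF1 allocation exists for every profile of additive valuations and can be computed from the values in polynomial time \cite{BB,HH}. The obstacle in Theorem~\ref{thm:cliques} is thus only the lack of numerical information.

\subsection{Inapproximability via two tiers}

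The next construction uses fewer than $4n$ items. It also excludes approximate guarantees, and it makes many agents fail at the same time.

\begin{theorem}\label{thm:two}
Let $n$ and $t$ be integers with $1\le t\le n/54$, and let $\rho=n/t$. There is an ordinal instance with $m=3n+49t$ items, tiers of size $2n$, and a bipartite conflict graph with $\Delta=O(\rho^2\log^2\rho)$, that has no $\alpha$-SD-EF1 allocation for any $\alpha>2/3$. Moreover, one can mark six prefixes of each agent so that, for every $\alpha>2/3$ and every allocation, at least $t$ agents fail at a marked prefix.
\end{theorem}

For $0<\varepsilon\le1/2$ and $n\ge49/\varepsilon$, the choice $t=\lfloor\varepsilon n/49\rfloor$ gives $m\le(3+\varepsilon)n$ and $\Delta=O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

\begin{proof}
The tiers are $M_1=C_1\cup D_1$ and $M_2=C_2\cup D_2$, where the four sets are disjoint and
\[
|C_1|=3t,\qquad|D_1|=2n-3t,\qquad|C_2|=n-8t,\qquad|D_2|=57t .
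\]
Thus $|M_1|=2n$ and $|M_2|=n+49t<2n$. Apply Proposition~\ref{prop:lists} to $D_1$ and to $D_2$. This gives sets $P_i\subseteq D_1$ and $Q_i\subseteq D_2$, with size bounds $s_1=O(\rho\log\rho)$ and $s_2=O(\log\rho)$ respectively. Agent $i$ has the ranking
\[
C_1\ \succ\ P_i\ \succ\ D_1\setminus P_i\ \succ\ C_2\ \succ\ Q_i\ \succ\ D_2\setminus Q_i .
\]
Her marked prefixes are the unions of the first $\ell$ of these six sets, for $\ell\in[6]$. For each $i$, the conflict graph joins all of $P_i$ to all of $Q_i$. This graph is bipartite, and Proposition~\ref{prop:lists}(i) gives $\Delta\le\rho s_1s_2=O(\rho^2\log^2\rho)$.

Fix $\alpha>2/3$ and an allocation $A$. Call an agent \emph{satisfied} if she fails at none of her marked prefixes. Suppose that fewer than $t$ agents are unsatisfied. For a satisfied agent $i$ and a marked prefix $P$ of hers, the inequality $\alpha>2/3$ implies the following.
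\begin{itemize}
\item[(a)] For $\ell\in\{1,2,3\}$, if some bundle has at least $\ell+1$ items of $P$, then $|A_i\cap P|\ge\ell$.
\item[(b)] If some bundle has at least six items of $P$, then $|A_i\cap P|\ge4$.
\end{itemize}

\noindent\textbf{The first tier.} Either every bundle has exactly two items of $M_1$, or some bundle has at least three and (a) applies. In both cases every satisfied agent has at least two items of $M_1$. Since $|M_1|=2n$ and fewer than $t$ agents are unsatisfied, fewer than $2t$ agents have more than two items of $M_1$.

No bundle has two items of $C_1$. Otherwise, by (a), every satisfied agent would own an item of $C_1$, and there are more than $3t$ satisfied agents. So $C_1$ has $3t$ distinct owners. At least $2t$ of them are satisfied, and each of those also owns an item of $D_1$. Hence the set $E_1$ of items of $D_1$ that share a bundle with an item of $C_1$ has size at least $2t$.

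Suppose that agent $i$ is satisfied, owns no item of $C_1$, and has $P_i\cap E_1\ne\emptyset$. Some bundle has two items of $C_1\cup P_i$, so by (a) she owns an item of $P_i$. Let $N_1$ be the set of satisfied agents $i$ with $|A_i\cap M_1|=2$ and $A_i\cap P_i\ne\emptyset$. An agent $i\notin N_1$ is unsatisfied, or has more than two items of $M_1$, or owns an item of $C_1$, or has $P_i\cap E_1=\emptyset$. Using Proposition~\ref{prop:lists}(ii) for the last case, we get
\[
|N\setminus N_1|<t+2t+3t+t=7t .
\]

\noindent\textbf{The second tier.} At least $8t$ agents own no item of $C_2$. Let $N_2$ consist of those among them who belong to $N_1$, so that $|N_2|>t$. An agent of $N_2$ has exactly two items of the common prefix $M_1\cup C_2$. By (a), every bundle has at most three items of this prefix.

Consequently, a satisfied agent has at most one item of $C_2$, and an unsatisfied agent has at most three. So at least $|C_2|-3t=n-11t$ satisfied agents own an item of $C_2$. Call their bundles \emph{full}. Every full bundle has three items of $M_1\cup C_2$.

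Since $m=3n+49t<4(n-t)$, some satisfied agent has at most three items in total. By (b), applied to the prefix $M$, every bundle has at most five items. The bundles that are not full therefore contain at most $55t$ items. Thus the set $E_2$ of items of $D_2$ that lie in full bundles has size at least $2t$.

By Proposition~\ref{prop:lists}(ii), some agent $i\in N_2$ has $Q_i\cap E_2\neq\emptyset$. Then some bundle has four items of her prefix $M_1\cup C_2\cup Q_i$, and by (a) she has at least three. She has only two items of $M_1\cup C_2$, so she owns an item of $Q_i$. She also owns an item of $P_i$, because $i\in N_1$. These two items conflict, a contradiction.
\end{proof}

Because many agents fail, randomization and a limited amount of numerical information do not help.

\begin{corollary}\label{cor:random}
Consider the instance of Theorem~\ref{thm:two} and any $\alpha>2/3$. Let a randomized algorithm see this instance and adaptively ask at most $t/2$ agents for their entire valuations. There is a profile of consistent valuations on which it returns an $\alpha$-EF1 allocation with probability at most $(5/6)^{t/2}$.
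\end{corollary}

\begin{proof}
Each agent independently draws one of her six marked prefixes uniformly at random. She values its items at $1$ and the others at $0$. Condition on the random bits of the algorithm and on the answers it receives. This fixes the output, while the draws of the agents who were not asked remain independent and uniform. By Theorem~\ref{thm:two}, at least $t/2$ of these agents fail at a marked prefix. Each of them has drawn such a prefix with probability at least $1/6$. By Proposition~\ref{prop:prefix}, the output is $\alpha$-EF1 with probability at most $(5/6)^{t/2}$. This bound holds on average over the profiles, so it holds for one of them.
\end{proof}

\section{General Additive Valuations}\label{sec:general}

We now allow arbitrary rankings and let $\Delta$ grow with $n$. We start with a positive result. For $k=1$ it is the guarantee of Markakis and Samaris \cite{MS} for $m\le2n$ and $\Delta\le n/2$. The exchange step in Algorithm~\ref{alg} is the usual one from equitable coloring.

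\begin{algorithm}[!ht]
\caption{Round Robin with Exchanges}\label{alg}
\begin{algorithmic}[1]
\Require $(N,M,\succ,G)$ and an integer $k\ge1$, with $\Delta\le n/2$ and $m\le(k+1)n$
\State Each agent in turn takes her best remaining item, if there is one. Call these items \emph{picks}.
\For{each remaining item $g$}
  \If{$g$ is feasible with a bundle that has at most $k$ items}
    \State Add $g$ to this bundle.
  \Else
    \State Let $A_j$ be a bundle with at most $k$ items.\label{line:small}
    \State Find a bundle $A_i$ with which $g$ is feasible, and a non-pick $h\in A_i$ feasible with $A_j$.\label{line:find}
    \State Move $h$ to $A_j$ and add $g$ to $A_i$.
  \EndIf
\EndFor
\State \textbf{return} $A=(A_1,\dots,A_n)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $k\ge1$ be an integer. If $\Delta\le n/2$ and $m\le(k+1)n$, then Algorithm~\ref{alg} computes a $\frac1k$-SD-EF1 allocation in polynomial time.
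\end{theorem}

\begin{proof}
The claim is clear for $m\le n$, so assume that every agent has a pick. Each step keeps the bundles independent and of size at most $k+1$, and no pick is ever moved. The bundle in line~\ref{line:small} exists because fewer than $(k+1)n$ items have been allocated.

Consider line~\ref{line:find}. The item $g$ is feasible with at least $n-\Delta\ge\Delta$ bundles, and all of these have $k+1$ items. Together they contain at least $k\Delta$ non-picks. At most $k\Delta$ items have a neighbor in $A_j$, and $g$ is one of them. So one of these non-picks is feasible with $A_j$, as required.

Finally, every non-pick was available when agent $i$ made her pick, so its value to her is at most $v_i(A_i)$. Removing the pick from any bundle leaves at most $k$ non-picks, whose total value to $i$ is at most $k\,v_i(A_i)$.
\end{proof}

\noindent\textbf{Tightness.} The main result of this section shows that the ratio $1/k$ cannot be improved once $m$ is slightly above $kn$, even for degrees far below $n/2$.

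\begin{theorem}\label{thm:lower}
For every integer $k\ge2$ there are constants $c_k$ and $n_k$ with the following property. Suppose that the integers $n$, $\Delta$ and $m$ satisfy
\[
n\ge n_k,\qquad n^{1-\frac1{2k(k+4)}}\le\Delta<n,\qquad m\ge kn+c_k\Big(\frac{n\ln n}{\Delta}\Big)^{2k}.
\]
Then there is an ordinal instance with $n$ agents, $m$ items and a bipartite conflict graph of maximum degree at most $\Delta$, that has no $\alpha$-SD-EF1 allocation for any $\alpha>1/k$.
\end{theorem}

\subsection{The conflict graph: a small family of bicliques}\label{sec:bicliques}

Fix $k$, and let $n$ and $\Delta$ be as in Theorem~\ref{thm:lower}. Asymptotic notation refers to $n\to\infty$, with constants that depend only on $k$. Set
\[
L=(k+1)n,\qquad s=\lceil(k+2)\log_2L\rceil+1,\qquad p=\frac{\Delta}{4sL},\qquad u=\lceil6p^{-2k}\rceil .
\]
By the assumption on $\Delta$,
\begin{equation}\label{eq:u}
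u=O\Big(\Big(\frac{n\ln n}{\Delta}\Big)^{2k}\Big)\qquad\text{and}\qquad u\le n^{\frac1{k+4}+o(1)} .
\end{equation}
Let $X$ and $Y$ be disjoint sets of items with
\[
|X|=n+2u,\qquad|Y|=(k-1)n+ku .
\]
For large $n$, both have size at most $L$. A \emph{biclique} of a bipartite graph on $X\cup Y$ is a pair $(R,S)$ with $R\subseteq X$ and $S\subseteq Y$, such that every item of $R$ is adjacent to every item of $S$.

\begin{definition}
A \emph{configuration} consists of $u$ disjoint pairs in $X$ and $u$ disjoint $k$-element sets in $Y$. A biclique $(R,S)$ \emph{catches} the configuration if $R$ contains one of its pairs and $S$ contains one of its $k$-element sets.
\end{definition}

\begin{lemma}\label{lem:bicliques}
For large $n$, there are a bipartite graph $G$ with parts $X$ and $Y$ and maximum degree at most $\Delta$, and a family $\mathcal B$ of at most $n/(2u+1)$ bicliques of $G$, such that every configuration is caught by a member of $\mathcal B$.
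\end{lemma}

The graph is a union of $s$ blow-ups of small random graphs. The proof is in Appendix~\ref{app:bicliques}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $G$ and $\mathcal B$ from Lemma~\ref{lem:bicliques}. We have $|X|+|Y|=kn+(k+2)u$. By \eqref{eq:u}, this is at most $m$ for a suitable constant $c_k$. Add a set $Z$ of isolated items to reach exactly $m$ items. To each $(R,S)\in\mathcal B$ assign its own group of $2u+1$ agents, who have the ranking
\[
R\ \succ\ X\setminus R\ \succ\ S\ \succ\ Y\setminus S\ \succ\ Z .
\]
Any remaining agents have the ranking $X\succ Y\succ Z$.

Suppose that $A$ is $\alpha$-SD-EF1 for some $\alpha>1/k$. By Proposition~\ref{prop:prefix}, the following hold for each agent $i$ and each of her prefixes $P$.
\begin{itemize}
\item[(a)] If some bundle has at least two items of $P$, then $|A_i\cap P|\ge1$.
\item[(b)] If some bundle has at least $k+1$ items of $P$, then $|A_i\cap P|\ge2$.
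\end{itemize}
The set $X$ is a common prefix with more than $n$ items. By (a), every agent owns an item of $X$. Since $|X|=n+2u$, at most $2u$ agents own more than one.

Next, observe that
\[
\sum_{j\in N}\Big\lfloor\frac{|A_j\cap X|}{2}\Big\rfloor\ge\frac{|X|-n}{2}=u,
\qquad
\sum_{j\in N}\Big\lfloor\frac{|A_j\cap Y|}{k}\Big\rfloor\ge\frac{|Y|-(k-1)n}{k}=u .
\]
So there is a configuration in which each pair, and each $k$-element set, lies within a single bundle. Let $(R,S)\in\mathcal B$ catch it. Among the $2u+1$ agents assigned to $(R,S)$, some agent $i$ owns exactly one item $x$ of $X$.

Some bundle has two items of her prefix $R$, so (a) gives $x\in R$. Some bundle has $k$ items of $S$. Like every bundle, it also has an item of $X$, so it has at least $k+1$ items of her prefix $X\cup S$. By (b), agent $i$ owns a second item $y$ of this prefix. As $x$ is her only item of $X$, we have $y\in S$. But $(R,S)$ is a biclique, so $x$ and $y$ conflict. This contradiction proves the theorem. \qed

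\subsection{Consequences of Theorem~\ref{thm:lower}}

Choosing $k>1/\alpha$ shows that no ordinal algorithm guarantees a constant ratio $\alpha>0$ for all $m$, even on bipartite graphs with $\Delta\le n/\log n$. The case $k=2$ shows how little room there is in the two assumptions of \cite{MS}.

\begin{corollary}\label{cor:2n}
Fix $\delta\in(0,1/2]$, let $n$ be large, and consider conflict graphs of maximum degree at most $\delta n$. There is an integer $w=O_\delta(\log^4n)$ such that the following hold.
\begin{itemize}
\item[(i)] The best ratio that an ordinal algorithm can guarantee with $m$ items is $1$ if $m\le2n$, and is exactly $1/2$ if $2n+2w\le m\le3n$.
\item[(ii)] No ordinal algorithm guarantees a ratio above $1/2$, even if the items form two tiers of size $n+w$.
\end{itemize}
\end{corollary}

\begin{proof}
The positive statements are Theorem~\ref{thm:upper} with $k=1$ and $k=2$. For the negative ones, use the construction above with $k=2$ and $\Delta=\lfloor\delta n\rfloor$, and let $w=2u$. It applies to every $m\ge2n+2w$. For $m=2n+2w$, the sets $X$ and $Y$ are two tiers of size $n+w$.
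\end{proof}

\section{Conclusions}

With tiers of size $n$, rankings suffice for EF1 on every conflict graph with $\Delta\le n/3$. We have shown that with tiers of size $2n$ they do not suffice even for constant degree. For $m=O(n)$ and degrees between $n^{1-\gamma}$ and $n/2$, where $\gamma>0$ depends on the bound on $m/n$, we have also determined the best ordinal ratio, except in short intervals just above the multiples of $n$.

Some gaps remain. We do not know whether $2n+1$ items can already exclude SD-EF1 when $\Delta/n$ is small. For constant degree and large $n$, the number of items at which SD-EF1 first fails lies between $2n$ and $(3+\varepsilon)n$, where $\varepsilon$ tends to $0$ as the degree grows. The constant $71$ is not optimized, and it would be interesting to know whether $\Delta=1$ can exclude SD-EF1 for arbitrarily large $n$.

Finally, Markakis and Samaris \cite{MS} ask for which $m>2n$ an EF1 allocation exists when $\Delta\le2n/3$. Our results do not settle that question. They show that a positive answer for general additive valuations that goes substantially beyond $2n$ items has to use more than the rankings.

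\appendix
\section*{Appendix}

\section{Deferred Proof from Section~\ref{sec:prelim}}\label{app:lists}

\begin{proof}[Proof of Proposition~\ref{prop:lists}]
Let each $P_i$ consist of $s$ uniform samples from $D$, with all samples independent. Fix a set of $t$ elements of $D$ and a set of $t$ indices. The probability that all the corresponding sets $P_i$ avoid these elements is
\[
(1-t/d)^{st}\le e^{-st^2/d}\le\big(8dn/t^2\big)^{-t}.
\]
There are $\binom dt\binom nt\le(e^2dn/t^2)^t$ such choices. Since $e^2<8$, there is an outcome in which every set of $t$ elements is disjoint from $P_i$ for fewer than $t$ indices $i$.

The sets have total size at most $sn$, so fewer than $t$ elements belong to more than $sn/t$ of them. Delete these elements from all the sets. Now (i) holds. Every $E$ of size at least $2t$ contains $t$ elements that were not deleted, which gives (ii).
\end{proof}

\section{Deferred Proof from Section~\ref{sec:general}}\label{app:bicliques}

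\begin{proof}[Proof of Lemma~\ref{lem:bicliques}]
Let $q=64k^2u$. As in color-coding \cite{AYZ}, we label the items at random, and repeat often enough that every configuration is handled by some labeling. We perform $s$ independent trials, each consisting of the following steps.
\begin{enumerate}
\item Give every item $z\in X\cup Y$ an independent uniform label $\lambda(z)\in[q]$.
\item Independently of the labels, form $H\subseteq[q]\times[q]$ by including each cell independently with probability $p$.
\item Add to $G$ all edges $xy$ with $x\in X$, $y\in Y$ and $(\lambda(x),\lambda(y))\in H$.
\item For all nonempty $I,J\subseteq[q]$ with $|I|\le2$, $|J|\le k$ and $I\times J\subseteq H$, add the biclique $(X\cap\lambda^{-1}(I),\,Y\cap\lambda^{-1}(J))$ to $\mathcal B$.
\end{enumerate}

\noindent\textbf{The size of $\mathcal B$.} Each trial adds at most $q^{k+2}$ bicliques. By \eqref{eq:u}, for large $n$,
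\begin{equation}\label{eq:size}
(2u+1)|\mathcal B|\le(2u+1)\,s\,q^{k+2}\le n^{\frac{k+3}{k+4}+o(1)}\le n .
\end{equation}

\noindent\textbf{The degrees.} We have $q\ge6p^{-2k}\ge6p^{-2}$ and $1/p\ge s\ge\ln n$, so $pq\ge6\ln n$. Also $sq\le n$ by \eqref{eq:size}. By the Chernoff bound, except with probability $2sq\,e^{-pq/3}\le2/n$, every row and every column of $H$ has at most $2pq$ cells in every trial. Condition on any choice of the sets $H$ with this property.

Fix an item and a trial. Given the label of this item, each item on the other side becomes its neighbor in this trial independently, with probability at most $2p$. So the item gains more than $4pL$ neighbors in this trial with probability at most $e^{-2pL/3}$. For large $n$ we have $pL=\Delta/(4s)\ge\sqrt n$. Take a union bound over at most $2L$ items and $s$ trials. With probability $1-o(1)$, all degrees of $G$ are at most $4spL=\Delta$.

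\medskip
\noindent\textbf{Catching all configurations.} We now drop the conditioning. Fix a configuration and one trial. Reveal the labels of the $k$-element sets of the configuration one set at a time. Call a set \emph{fresh} if none of its labels appears on an earlier set. Whatever the earlier labels are, a set is not fresh with probability at most $k\cdot ku/q=1/64$. So the probability that at least $u/2$ of the sets are not fresh is at most
\[
2^u\cdot64^{-u/2}=4^{-u}.
\]
Define fresh pairs in the same way, by comparing each pair with the earlier pairs. Since $k\ge2$, the same bound holds for them.

Suppose that at least $u/2$ pairs and at least $u/2$ of the $k$-element sets are fresh. Each fresh pair $F$ and fresh $k$-element set $T$ determine a rectangle $\lambda(F)\times\lambda(T)$ with at most $2k$ cells. There are at least $u^2/4$ such rectangles, and by freshness they are pairwise disjoint. Hence they are contained in $H$ independently, each with probability at least $p^{2k}$. If one of them is contained in $H$, then step 4 adds a biclique that catches the configuration. The probability that none is contained in $H$ is at most
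\[
\exp\big(-p^{2k}u^2/4\big)\le e^{-3u/2}\le4^{-u}.
\]

Thus one trial fails to catch the configuration with probability at most $3\cdot4^{-u}\le2^{-u}$, and all $s$ trials fail with probability at most $2^{-us}$. There are at most $L^{(k+2)u}$ configurations. By the choice of $s$, some configuration remains uncaught with probability at most
\[
L^{(k+2)u}\,2^{-us}\le2^{-u}\le\tfrac14 .
\]
For large $n$, the degree bound and the catching property therefore hold together with positive probability.
\end{proof}

\end{document}
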